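\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\op}{\mathrm{op}}

\title{Which Structured Blockmodels Can Be Fitted\\ to a Sparse Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured blockmodel is specified by a known template matrix and a contrast. Choi's semidefinite program estimates a sparse network nearly as well as the best labeling of the template, with constants that grow with the number of classes. For arbitrary templates, and edge probabilities $O(d/n)$, we ask how large $d$ must be for such an oracle inequality to have vanishing remainder at every contrast. For efficient estimators, the answer is given by $L^1$ approximation of the template by matrices of small trace norm. One convex program, which never sees the template, attains this bound. We prove the converse for every template against low-degree polynomials when $d\le n^{1/7}$. At fixed $d$, the lower bound extends to all polynomial-time estimators under the Kesten--Stigum conjecture. Without computational limits, and for $d=O(\log n)$, the answer is the fat-shattering dimension. For Choi's program, and templates whose largest entry is on the diagonal, it is the approximate $\gamma_2$ norm. Overlapping communities and latent space models show that the three answers differ.
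\end{abstract}

\section{Introduction}

Communities, overlapping communities and discretized latent space models can all be described by a $K\times K$ template $B$ of affinities between latent classes. Choi \cite{choi} gave a semidefinite program that can be adapted to any template. On any network with independent edges and average degree $d$, its normalized Kullback--Leibler risk exceeds that of the best labeling by $O_P(d^{-1/2})$.

The constant in that result is polynomial in $K$, and structured models often have very many classes. With $m$ overlapping communities there are $2^m$ membership patterns, and a latent space is reached only as $K\to\infty$. The result therefore leaves open which structures can be fitted at a given sparsity, whether the semidefinite program is the right way to fit them, and what is gained by adapting an algorithm to the structure.

We address these questions for all templates, in networks whose edge probabilities are $O(d/n)$. For a distribution $\pi$ on the classes and a symmetric matrix $M$, let
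\begin{equation}\label{eq:J}
J(\pi,M)=\sum_{a,b}\pi_a\pi_b|B_{ab}-M_{ab}|+\frac{1}{\sqrt d}\big\|D_\pi^{1/2}MD_\pi^{1/2}\big\|_*,
\end{equation}
where $D_\pi=\operatorname{diag}(\pi)$ and $\|\cdot\|_*$ is the trace norm. The two orders of optimization give
\begin{equation}\label{eq:PhiGamma}
\Phi=\max_\pi\min_M J(\pi,M),\qquad \Gamma=\min_M\max_\pi J(\pi,M).
\end{equation}
Let $d\to\infty$, with $B$ allowed to change with $n$. Call an estimator consistent if its worst-case excess risk vanishes at every fixed contrast, that is, at every fixed scaling of the template.

\begin{enumerate}
\item If $\Phi\to0$, a polynomial-time estimator that does not depend on $B$ is consistent. If $\Phi\not\to0$ and $d\le n^{1/7}$, no low-degree polynomial estimator is consistent, even one designed for $B$. This is our main result.
\item If the largest entry of $B$ lies on the diagonal, Choi's estimator is consistent if and only if $\Gamma\to0$. When it is not, it already fails on an Erd\H{o}s--R\'enyi graph that belongs to the model.
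\item If $d=O(\log n)$, a consistent estimator of unrestricted running time exists if and only if the fat-shattering dimension of $B$ is $o(d)$ at every scale.
\end{enumerate}
For $m$ overlapping communities and $d\le n^{1/7}$, for example, $d\gg m$ is necessary and sufficient without computational limits. Low-degree estimators need $d$ superpolynomial in $m$, and Choi's estimator needs $d\ge e^{\Omega(\sqrt m)}$.

Section \ref{sec:form} defines the models and estimators. Section \ref{sec:analysis} states the results, Section \ref{sec:num} treats computation, and Section \ref{sec:ex} works out examples. The theorems are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Preliminary Notation}

We write $\|M\|$ for the operator norm, and $\|M\|_1$ and $\|M\|_\infty$ for entrywise norms. Scalar functions act on matrices entrywise. For symmetric $K\times K$ matrices, let
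\begin{align*}
\ip{U,M}_\pi&=\textstyle\sum_{a,b}\pi_a\pi_bU_{ab}M_{ab}, & \|M\|_{1,\pi}&=\textstyle\sum_{a,b}\pi_a\pi_b|M_{ab}|,\\
\|M\|_{*,\pi}&=\|D_\pi^{1/2}MD_\pi^{1/2}\|_*, & \|M\|_{\op,\pi}&=\|D_\pi^{1/2}MD_\pi^{1/2}\|.
\end{align*}
The norm $\gamma_2(M)$ is the least value of $\max_{a,b}\|p_a\|\|q_b\|$ over factorizations $M_{ab}=\ip{p_a,q_b}$. For a labeling $z\in[K]^n$, let $\pi(z)$ be its vector of class frequencies, and let $M_z$ be the $n\times n$ matrix with entries $M_{z_iz_j}$.

A constant $c\ge3$ is fixed throughout, and $\tau=\log c$. The letters $C,C_0,C_1$ denote positive constants that depend only on $c$. The value of $C$ may change between occurrences.

\subsection{Generative Models}

\paragraph{General Model} Let $\rho\in[1/n,1/(2c)]$ be a known nominal density, and let $d=n\rho$. Let $\cP$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,c\rho]$. For an unknown $P\in\cP$, we observe an adjacency matrix $A$ whose entries $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$, $i<j$, are independent.

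\paragraph{Structured Blockmodel} Let $\psi(h)=\log(1-\rho+\rho e^h)$, so that $\psi'(h)$ is the probability whose log odds exceed those of $\rho$ by $h$. A \emph{template} is a symmetric matrix $B\in[-1,1]^{K\times K}$. At \emph{contrast} $t\in(0,\tau]$, it defines the blockmodel with connection probabilities $\theta=\psi'(tB)$. Up to the value of $c$, these are the matrices allowed by \cite[Assumption 2]{choi}. There is no restriction on $K$, and $P$ need not follow the blockmodel.

\subsection{Excess Risk}

An estimator returns a symmetric matrix $\hat H$, and estimates $P$ by $\psi'(\hat H)$. Its \emph{excess risk} is the quantity studied in \cite[Theorem 1]{choi}, in expectation:
\[
\cE_t(\hat H;P)=\frac{1}{nd}\Big[\E\sum_{i\ne j}KL\big(P_{ij},\psi'(\hat H_{ij})\big)-\min_z\sum_{i\ne j}KL\big(P_{ij},\psi'(tB_{z_iz_j})\big)\Big].
\]
Define the likelihood gain and the modularity of a matrix $H$ by
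\[
S_P(H)=\frac1{nd}\sum_{i\ne j}\big[P_{ij}H_{ij}-\psi(H_{ij})\big],\qquad
Q_P(H)=\frac1{nd}\sum_{i\ne j}(P_{ij}-\rho)H_{ij}.
\]
The identity
\begin{equation}\label{eq:KL}
KL(p,\psi'(h))=KL(p,\rho)-[ph-\psi(h)]
\end{equation}
gives $\cE_t(\hat H;P)=\max_zS_P(tB_z)-\E S_P(\hat H)$. We also consider the \emph{regret}
\[
\cR(\hat H;P)=\max_zQ_P(B_z)-\E Q_P(\hat H),
\]
which compares $\hat H$ and the template as scores for link prediction. For regret, $\hat H$ is required to have entries in $[-1,1]$. We write $\cE_t(\hat H)$ and $\cR(\hat H)$ for the suprema over $P\in\cP$.

\subsection{Two Convex Programs}

\paragraph{Choi's Program} View $X\in\mathbb R^{nK\times nK}$ as an array of $K\times K$ blocks $X^{(ij)}$. Let $\mathcal X$ be the set of positive semidefinite, entrywise nonnegative $X$ whose blocks each sum to one. Up to an additive constant, the program of \cite{choi} is
\begin{equation}\label{eq:choi}
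\max_{X\in\mathcal X}\ f(X),\qquad f(X)=\sum_{i,j}\ip{tA_{ij}B-\psi(tB),\,X^{(ij)}}.
\end{equation}
Given any solution $\hat X$, Choi's randomized estimator sets $\tilde H_{ij}=\tilde H_{ji}=tB_{ab}$ with probability $\hat X^{(ij)}_{ab}$, for $i<j$.

\paragraph{A Template-Free Program} Form $A'$ from $A$ by deleting all edges at nodes of degree greater than $2cd$. With $C_0$ as in Lemma \ref{le:trim}, solve
\begin{equation}\label{eq:prog}
\max_{H,M}\ \ip{A',M}-C_0\sqrt d\,\|M\|_*-\sum_{i\ne j}\Big[c\rho\,|H_{ij}-M_{ij}|+\psi(H_{ij})\Big]
\end{equation}
over symmetric $n\times n$ matrices with $\|H\|_\infty\le\tau$ and $\|M\|_*\le\tau n\sqrt d$. Let $\hat H^S$ be the $H$ component of a feasible point whose value is within $n$ of the maximum. Let $\hat H^Q$ be defined in the same way, with $\rho h$ in place of $\psi(h)$ and $1$ in place of $\tau$.

\subsection{Discussion}

\paragraph{Related Work} Minimax rates and oracle inequalities for the class of all $K$-class blockmodels are given in \cite{glz,ktv}, and spectral rates in \cite{xu}. Luo and Gao \cite{lg} proved low-degree lower bounds for this class and for H\"older graphons; see also \cite{dhss}. These bounds use particular hard models, such as the planted partition, and do not say whether a given template is hard. To our knowledge, no upper and lower bounds that match for each template were known, and no characterization of when \eqref{eq:choi} succeeds.

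Several ideas are borrowed. Program \eqref{eq:prog} is a form of trace norm regularization with a Lipschitz loss \cite{ss,sss}, and its analysis is short; what is new is that it has a converse. Obtaining a hard distribution from the dual of an $L^1$ approximation problem is the method of \cite{dftww,dkpz} for agnostic learning on the cube and in Gaussian space. Our low-degree bound uses the cumulant method of Schramm and Wein \cite{sw}. Sharp bounds at the Kesten--Stigum threshold are known for fixed blockmodels \cite{sohn} and for symmetric models with many communities \cite{cmsw}. We give up a constant factor to obtain a bound that is uniform over the number of classes, their frequencies and the connection matrix.

The upper bound for \eqref{eq:choi} refines the Grothendieck argument of \cite{gv,choi}. The approximate $\gamma_2$ norm comes from communication complexity \cite{ls}, where the comparison of VC dimension with product and non-product discrepancy \cite{half} resembles our three cases. Block approximation under bounded VC dimension appears in \cite{lsz}.

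\section{Convergence Analysis}\label{sec:analysis}

\subsection{Preliminaries}

Let $\Phi_\pi=\min_MJ(\pi,M)$, so that $\Phi_\pi\le\Phi\le\Gamma\le1$. The maximum defining $\Phi$ is attained, since $\Phi_\pi$ is upper semicontinuous in $\pi$. By Lemma \ref{le:gamma}, $\Gamma$ is within constant factors of
\[
\min_M\ \|B-M\|_\infty+\gamma_2(M)/\sqrt d .
\]

The fat-shattering dimension $\fat_\epsilon(B)$ is the largest $v$ for which there are classes $b_1,\dots,b_v$ and levels $r_1,\dots,r_v$ with the following property. For each $\sigma\in\{\pm1\}^v$, some class $a(\sigma)$ satisfies $\sigma_l(B_{a(\sigma)b_l}-r_l)\ge\epsilon$ for all $l$.

\begin{definition}\label{def:low}
An estimator is \emph{low-degree} if each $\hat H_{ij}$ is a polynomial in $A$ of degree at most $n^{1/120}$, and $n^{-2}\sum_{i\ne j}\E\hat H_{ij}^2\le n^{1/5}$ for every $P\in\cP$. The coefficients may depend on $B$, $t$ and $\rho$.
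\end{definition}

The moment condition is much weaker than the bound $\|tB_z\|_\infty\le\tau$ obeyed by the oracle. For low-degree estimators it replaces the range restriction in the definition of regret.

\begin{definition}
Let $B$ and $\rho$ vary with $n$. An estimator, which may depend on $t$, is \emph{consistent} if $\limsup_n\cE_t(\hat H)\le0$ for every fixed $t\in(0,\tau]$.
\end{definition}

\subsection{Assumptions}

Each assumption is used only where it is named. The first is a sparsity condition. The second holds for assortative and overlapping communities, and for distance models.

\begin{assumption}\label{as:sparse}
$d\le n^{1/7}$.
\end{assumption}

\begin{assumption}\label{as:diag}
The largest entry of $B$ is attained on its diagonal.
\end{assumption}

The third is a form of the unproved conjecture that weak recovery is computationally hard below the Kesten--Stigum threshold \cite{dkmz,as}. It is used only in Theorem \ref{th:lower}(b).

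\begin{assumption}\label{as:ks}
Fix $d$, $\pi$ and a symmetric $V$ with $V\pi=0$, $\|V\|_\infty\le1/2$ and $d\|V\|_{\op,\pi}^2<1$. Let the $z_i$ be i.i.d.\ from $\pi$, and let $P_{ij}=\rho(1+V_{z_iz_j})$. Then any set $T\subseteq[n]$ computed from $A$ in randomized polynomial time satisfies $\E|\sum_{j\in T}(1\{z_j=a\}-\pi_a)|=o(n)$ for every class $a$.
\end{assumption}

\subsection{Results}

Theorem \ref{th:upper} is an oracle inequality for one estimator against all templates.

\begin{theorem}\label{th:upper}
For every $P\in\cP$, template $B$, contrast $t$ and labeling $z$,
\[
S_P(tB_z)-\E S_P(\hat H^S)\le C\big(t\,\Phi_{\pi(z)}+1/d\big).
\]
In particular, $\cE_t(\hat H^S)\le C(t\Phi+1/d)$. Likewise, $\cR(\hat H^Q)\le C(\Phi+1/d)$.
\end{theorem}

Theorem \ref{th:lower} is its converse.

\begin{theorem}\label{th:lower}
Let $B$ be any template with $\phi:=\Phi-3/\sqrt d>0$, and let $0<t\le\phi/(10c)$.
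\begin{enumerate}
\item[(a)] Let Assumption \ref{as:sparse} hold, and let $n$ exceed an absolute constant. Then every low-degree estimator satisfies
\[
\cR(\hat H)\ge\frac{\phi}{10}-n^{-1/5},\qquad \cE_t(\hat H)\ge\frac{t\phi}{20}-n^{-1/5}.
\]
\item[(b)] Let Assumption \ref{as:ks} hold, and fix $B$, $d$ and $t$ as $n\to\infty$. Then every randomized polynomial-time estimator satisfies the same bounds, with $o(1)$ in place of $n^{-1/5}$.
\end{enumerate}
\end{theorem}

When $\Phi\ge4/\sqrt d$ and $n$ is large, the two theorems match up to constants that do not depend on the template. The regret is of order $\Phi$, and the excess risk at contrast $\phi/(10c)$ is of order $\Phi^2$. For the estimators covered by Theorem \ref{th:lower}, knowing the template thus improves these two quantities by at most a constant factor. When $\Phi<4/\sqrt d$, Theorem \ref{th:upper} gives the rate $d^{-1/2}$ of \cite{choi} with no dependence on $K$.

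Theorem \ref{th:choi} shows that the semidefinite program \eqref{eq:choi} is governed by $\Gamma$.

\begin{theorem}\label{th:choi}
For every template and contrast, $\cE_t(\tilde H)\le Ct(\Gamma+1/n)$. Conversely, there is a constant $C$ for which the following holds. If Assumption \ref{as:diag} holds, $\Gamma\ge C/\sqrt d$ and $t\le\Gamma/C$, then
\[
\cE_t(\tilde H;P)\ge t^2\Gamma^2/C
\]
for a matrix $P$ generated by the blockmodel itself, with all nodes in one class.
\end{theorem}

Theorem \ref{th:stat} gives the benchmark without computational limits. Let $N_\epsilon=\lceil(2/\epsilon)^{C_1\fat_{\epsilon/C_1}(B)}\rceil$, with $C_1$ as in Lemma \ref{le:cover}.

\begin{theorem}\label{th:stat}
(a) For each $\epsilon\in(0,1)$, there are estimators for which $\cR$, respectively $\cE_t/t$, is at most
\[
C\min\left\{\sqrt{\frac{\log 2K}{d}},\ \ \epsilon+\sqrt{\frac{\log N_\epsilon}{d}+\frac{N_\epsilon^2\log(3/\epsilon)}{nd}}\right\}.
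\]
(b) Fix $\epsilon,\delta\in(0,1]$, and suppose that $d=o(n)$ and $\fat_\epsilon(B)\ge\delta d$. Then there are $t,\kappa>0$, depending only on $c,\epsilon,\delta$, such that for large $n$ every estimator has $\cE_t(\hat H)\ge\kappa$.
\end{theorem}

\begin{corollary}\label{cor:three}
Take any sequence of templates, and let $d\to\infty$.
\begin{enumerate}
\item If $\Phi\to0$, then $\hat H^S$ is consistent. If $\Phi\not\to0$ and Assumption \ref{as:sparse} holds, no low-degree estimator is consistent.
\item If $\Gamma\to0$, then $\tilde H$ is consistent. Under Assumption \ref{as:diag}, the converse holds.
\item If $d=O(\log n)$, a consistent estimator exists if and only if $\fat_\epsilon(B)=o(d)$ for every $\epsilon>0$.
\end{enumerate}
\end{corollary}

\paragraph{Remark} Theorem \ref{th:lower}(a) is unconditional, but it concerns a restricted class of estimators, and we do not claim that $\hat H^S$ belongs to that class. The hard networks need not follow the template, and the bound on $\cE_t$ is for weak contrasts. Knowing the template may therefore help more when the model is correct or the contrast is strong. The upper bound in Theorem \ref{th:choi} uses only $\sum_{ij}P_{ij}\le cnd$, whereas Theorem \ref{th:upper} needs the entrywise bound on $P$. We leave open the efficient threshold without that bound.

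\section{Numerical optimization}\label{sec:num}

The objective in \eqref{eq:prog} is concave. In Frobenius norm it is $O(\sqrt{nd})$-Lipschitz, and the feasible set has diameter $O(n\sqrt d)$. Projection onto this set clips the entries of $H$ and soft-thresholds the eigenvalues of $M$. Projected subgradient ascent therefore reaches accuracy $n$ in $O(nd^2)$ steps, each using two $n\times n$ eigendecompositions. The cost does not depend on $K$.

Association schemes, which speed up \eqref{eq:choi} in \cite{choi}, also simplify our bounds. Suppose that $B$ lies in the span of a symmetric association scheme with $\ell+1$ relations, and let $\bar M$ be the orthogonal projection of $M$ onto this span. The projection averages entries over each relation, so it does not increase $\|B-M\|_1$ or $\|B-M\|_\infty$. If $E_0,\dots,E_\ell$ are the common eigenprojections, then $\|\bar M\|_*=\sum_j|\operatorname{tr}ME_j|\le\|M\|_*$. Also $(\bar M^2)^{1/2}$ has constant diagonal, so $\gamma_2(\bar M)=\|\bar M\|_*/K$. Hence $\Phi_\pi$ for uniform $\pi$, and the quantity $\Gamma'\in[\Gamma,3\Gamma]$ of Lemma \ref{le:gamma}, are values of linear programs with $O(\ell)$ variables. The first charges the average error over the relations, weighted by their sizes. The second charges the largest error.

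\section{Examples}\label{sec:ex}

The lower bounds on $\Phi$ below use Lemma \ref{le:dual}: if $\|U\|_\infty\le1$ and $\|U\|_{\op,\pi}\le d^{-1/2}$, then $\Phi\ge\ip{U,B}_\pi$.

\subsection{Community Structure}

Disjoint communities have $B=I$ and $\gamma_2(B)=1$. The model of two overlapping groups of communities in \cite{choi} has $B=I\otimes\one\one^T+\one\one^T\otimes I-I\otimes I$ and $\gamma_2(B)\le3$. In both cases $\Phi\le\Gamma\le3/\sqrt d$, however many communities there are.

\subsection{Many Overlapping Communities}

Let the classes be the subsets of a set of $m=2s$ communities, and let $B_{ab}=1\{a\cap b\ne\emptyset\}$. Let $m,d\to\infty$ under Assumption \ref{as:sparse}.

\emph{A consistent estimator exists if and only if $d/m\to\infty$.} The singletons are shattered, so $\fat_{1/2}(B)=m=\log_2K$, and Theorem \ref{th:stat} applies.

\emph{A consistent low-degree estimator requires $\log d/\log m\to\infty$.} Index the communities by $[s]\times\{\pm1\}$, and fix $1\le r<s$. Let $\pi$ put half its mass uniformly on the sets $\{(l,x_l):l\in[s]\}$, where $x\in\{\pm1\}^s$. Let it put the other half uniformly on the sets $\{(l,-y_l):l\in T\}$, where $|T|=r$ and $y\in\{\pm1\}^T$. Two sets of different kinds are disjoint exactly when $x_T=y$. Put $U=-\prod_{l\in T}x_ly_l$ for such pairs of different kinds, and $U=0$ otherwise. Orthogonality of characters gives
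\[
\ip{U,B}_\pi=2^{-r-1},\qquad \|U\|_{\op,\pi}=\tfrac12\tbinom sr^{-1/2}.
\]
Thus $\Phi\ge2^{-r-1}$ whenever $d\le\binom sr$.

\emph{Consistency of Choi's estimator requires $\log d\ge\sqrt m/C$.} Any matrix within $1/10$ of the set intersection matrix in every entry has $\gamma_2$ norm $2^{\Omega(\sqrt m)}$ \cite{razborov,pattern}. So $\Gamma$ is bounded away from zero for smaller $d$.

\subsection{Latent Space Models}

\paragraph{Distances} Let $B_{ab}=-\|y_a-y_b\|$, for points in a Euclidean ball of radius $1/2$ about the origin. The kernel $\|x\|+\|y\|-\|x-y\|$ is positive semidefinite, being twice the covariance of L\'evy's Brownian motion. Hence $\gamma_2(B)\le2$ and $\Gamma\le2/\sqrt d$, in any dimension and for any grid.

\paragraph{A threshold on the circle} Let $K=8L$, and let $B_{ab}$ indicate that $a$ and $b$ are within distance $2L$ on the cycle $\mathbb Z_K$. Arcs have VC dimension at most $3$, so Lemma \ref{le:cover} gives $\Phi\to0$ as $d\to\infty$, uniformly in $K$. However,
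\begin{equation}\label{eq:circle}
\Gamma\asymp\min\{1,\ \log K/\sqrt d\}.
\end{equation}
Choi's estimator is therefore consistent exactly when $d\gg\log^2K$. Refining the grid eventually breaks it, while $\hat H^S$ remains consistent.

The upper bound in \eqref{eq:circle} holds because $\gamma_2(B)\le\|B\|_*/K=O(\log K)$, by the usual estimate for the Dirichlet kernel. For the lower bound, let $g$ be the even function on $\mathbb Z_K$ with
\[
g(2L+1-j)=-g(2L+j)=1/(2j-1),\qquad j\in[L],
\]
and zero at all other distances. Its Fourier transform is
\[
4\sin\big((2L+\tfrac12)\xi\big)\sum_{j\le L}\frac{\sin((2j-1)\xi/2)}{2j-1},
\]
which is bounded uniformly in $L$ and $\xi$. Put $h=\sum_{j\le L}1/(2j-1)\asymp\log K$ and $\Delta_{ab}=g(a-b)/K$. Then $\|\Delta\|_1=4h$, $\ip{\Delta,B}=2h$ and $\pm\Delta\preceq CI/K$. Rescale $\Delta$ by $\min\{1/(4h),1/(C\sqrt d)\}$ and apply Lemma \ref{le:gamma}.

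\paragraph{A threshold in the plane} Let $B$ indicate distance at most $1/4$ between points of a square grid on the unit two-dimensional torus. Fix a large $d$, take a sufficiently fine grid, and let $n\to\infty$. Discs have bounded VC dimension, so Theorem \ref{th:stat}(a) gives regret $O(\sqrt{\log d/d})$. We claim that $\Phi\ge d^{-1/3}/C$. By Theorem \ref{th:lower}, every low-degree estimator then has regret at least $d^{-1/3}/C$.

For $\epsilon\le1/8$, let $u(x)=1$ if $\|x\|\in(\frac14-\epsilon,\frac14]$, let $u(x)=-1$ if $\|x\|\in(\frac14,\frac14+\epsilon]$, and let $u=0$ elsewhere. Its Fourier coefficient at $\xi$ is $\int_0^\epsilon[w(\frac14-s)-w(\frac14+s)]\,ds$, where $w(r)=2\pi rJ_0(2\pi r\|\xi\|)$ and $J_0$ is the Bessel function. On $[1/8,3/8]$ we have $|w|\le C(1+\|\xi\|)^{-1/2}$ and $|w'|\le C(1+\|\xi\|)^{1/2}$. The geometric mean of the two resulting bounds shows that the kernel $u(x-y)$ has operator norm at most $C\epsilon^{3/2}$. Its inner product with the threshold kernel is at least $\epsilon$. Both kernels are $L^2$ limits of their grid versions, so $\epsilon=d^{-1/3}/C$ proves the claim.

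\appendix

\section{Proof of Theorems \ref{th:upper} and \ref{th:lower}}

\subsection{Intermediate Results}

We have $\psi(0)=0$ and $\psi'(0)=\rho$. On $[-\tau,\tau]$,
\begin{equation}\label{eq:psi}
\rho/c\le\psi'\le c\rho,\qquad \rho/(2c)\le\psi''\le c\rho .
\end{equation}
Convexity of $\psi$ and Taylor's theorem give, for every real matrix $H$,
\begin{equation}\label{eq:SQ}
S_P(H)\le Q_P(H),\qquad S_P(tB_z)\ge tQ_P(B_z)-ct^2/2 .
\end{equation}

Lemma \ref{le:trim} controls the trimmed adjacency matrix.

\begin{lemma}\label{le:trim}
There is a constant $C_0$ such that, for each $P\in\cP$, the event $\cG=\{\|A'-P\|\le C_0\sqrt d\}$ has probability at least $1-C/d$.
\end{lemma}

Lemma \ref{le:dual} says that a template with large $\Phi$ correlates with a blockmodel below the Kesten--Stigum threshold.

\begin{lemma}\label{le:dual}
For every $\pi$,
\[
\Phi_\pi=\max\big\{\ip{U,B}_\pi:\ U=U^T,\ \|U\|_\infty\le1,\ \|U\|_{\op,\pi}\le d^{-1/2}\big\}.
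\]
Moreover, there is a symmetric $V$ with $\ip{V,B}_\pi\ge(\Phi_\pi-3/\sqrt d)/8$ and
\begin{equation}\label{eq:V}
V\pi=0,\qquad \|V\|_\infty\le1/2,\qquad \|V\|_{\op,\pi}\le\mu:=1/(8\sqrt d).
\end{equation}
\end{lemma}

Lemma \ref{le:low} says that polynomials cannot estimate any such blockmodel. It places no condition on $K$ or $\pi$.

\begin{lemma}\label{le:low}
Let Assumption \ref{as:sparse} hold, and let $n$ exceed an absolute constant. Let $V$ satisfy \eqref{eq:V}, let the $z_i$ be i.i.d.\ from $\pi$, and let $P_{ij}=\rho(1+V_{z_iz_j})$ for $i\neq j$. Then every polynomial $g$ of degree at most $n^{1/120}$ satisfies
\[
\big(\E[g(A)V_{z_1z_2}]\big)^2\le n^{-3/5}\,\E[g(A)^2].
\]
\end{lemma}

\subsection{Proof of Theorems \ref{th:upper} and \ref{th:lower}}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $L(H,M)$ be the objective in \eqref{eq:prog}, and let
\[
\operatorname{pen}(H,M)=C_0\sqrt d\,\|M\|_*+c\rho\sum_{i\ne j}|H_{ij}-M_{ij}|.
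\]
Write $\ip{A',M}-\ip{P,H}=\ip{A'-P,M}+\ip{P,M-H}$. On $\cG$, this is at most $\operatorname{pen}(H,M)$ in absolute value, and so
\begin{equation}\label{eq:sandwich}
nd\,S_P(H)-2\operatorname{pen}(H,M)\le L(H,M)\le nd\,S_P(H).
\end{equation}
Let $\pi=\pi(z)$, and let $M$ be a $K\times K$ matrix attaining $\Phi_\pi$. If $Z$ is the membership matrix of $z$, then $M_z=ZMZ^T$ and $Z^TZ=nD_\pi$. Hence $\|M_z\|_*=n\|M\|_{*,\pi}\le n\sqrt d$. The point $(tB_z,tM_z)$ is therefore feasible, and its penalty is at most $\max\{C_0,c\}\,nd\,t\Phi_\pi$.

Applying \eqref{eq:sandwich} to this point and to the computed one gives, on $\cG$,
\[
S_P(tB_z)-S_P(\hat H^S)\le2\max\{C_0,c\}\,t\Phi_\pi+1/d.
\]
Since $|S_P(H)|\le c\tau$ for feasible $H$, the complement of $\cG$ adds at most $C/d$ in expectation. The proof for $\hat H^Q$ is the same, with $t=1$ and $Q_P$ in place of $S_P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
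Take $\pi$ with $\Phi_\pi=\Phi$, take $V$ from Lemma \ref{le:dual}, and draw $z$ and $P$ as in Lemma \ref{le:low}. Every such $P$ lies in $\cP$, so it suffices to bound the average regret and excess risk. Since $n\ge2c\ge6$,
\[
\E Q_P(B_z)=\frac{n-1}{n}\ip{V,B}_\pi\ge\frac{\phi}{10}.
\]
By \eqref{eq:SQ} and $t\le\phi/(10c)$, we also have $\E S_P(tB_z)\ge t\phi/20$. As $S_P\le Q_P$, it remains to bound
\[
\E Q_P(\hat H)=\frac1{n^2}\sum_{i\ne j}\E[V_{z_iz_j}\hat H_{ij}].
\]

(a) By exchangeability, Lemma \ref{le:low} applies to each pair $i\neq j$. Cauchy--Schwarz and Definition \ref{def:low} give $\E Q_P(\hat H)\le n^{-3/10}n^{1/10}=n^{-1/5}$.

(b) We may assume that $\|\hat H\|_\infty\le1$. Indeed, $\rho\le1/6$ gives $\psi'(-1)\le\rho/2$ and $\psi'(1)\ge3\rho/2$, so clipping $\hat H$ to $[-1,1]$ does not decrease $S_P(\hat H)$. Choose a node $i$ uniformly, and put each $j\ne i$ in $T$ with probability $(1+\hat H_{ij})/2$. Since $V\pi=0$,
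\[
\frac n2\,\E Q_P(\hat H)=\E\sum_{j\in T}V_{z_iz_j}=\E\sum_aV_{z_ia}\sum_{j\in T}\big(1\{z_j=a\}-\pi_a\big).
\]
This is $o(n)$ by Assumption \ref{as:ks}, because $d\mu^2=1/64$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:trim}, \ref{le:dual}, and \ref{le:low}}

\begin{proof}[Proof of Lemma \ref{le:trim}]
Let $d_0=n\max_{ij}P_{ij}\le cd$. By \cite[Theorem 2.1]{llv}, the following holds with probability at least $1-1/n$. If the edges at any set of at most $10n/d_0$ nodes are reduced in weight, leaving maximum degree $d'$, then the resulting matrix is within $C(\sqrt{d_0}+\sqrt{d'})$ of $P$ in operator norm.

By Chernoff's bound, a node has degree above $2cd$ with probability at most $e^{-cd/3}$. By Markov's inequality, there are more than $10n/(cd)$ such nodes with probability at most $cde^{-cd/3}/10\le C/d$. Finally, $d'\le2cd$ and $1/n\le1/d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:dual}]
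Classes with $\pi_a=0$ may be discarded. As a function of $B$, the quantity $\Phi_\pi$ is the infimal convolution of the norms $\|\cdot\|_{1,\pi}$ and $d^{-1/2}\|\cdot\|_{*,\pi}$. Its dual ball under $\ip{\cdot,\cdot}_\pi$ is the intersection of their dual balls, which is the first claim.

Let $U$ attain the maximum. Put $u=U\pi$, $\bar u=\pi^Tu$, and
\[
V_{ab}=(U_{ab}-u_a-u_b+\bar u)/8 .
\]
Then $V\pi=0$ and $\|V\|_\infty\le1/2$. As an operator on $L^2(\pi)$, $8V$ is the compression of $U$ to the functions of mean zero, so $\|V\|_{\op,\pi}\le\mu$. Also $|\bar u|\le\sum_a\pi_a|u_a|\le\|U\|_{\op,\pi}\le d^{-1/2}$, which gives $|\ip{U-8V,B}_\pi|\le3/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:low}]
Let $N=\lfloor n^{1/120}\rfloor+1$. For a dyad $e=\{i,j\}$, write $V_e=V_{z_iz_j}$. For a set $\alpha$ of dyads, let $\kappa_\alpha$ be the joint cumulant of $V_{z_1z_2}$ and $(V_e)_{e\in\alpha}$.

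\emph{Step 1: reduction to cumulants.} This step is due to \cite{sw}, and we include a proof. Put
\[
\xi_e=\frac{A_e-P_e}{P_e(1-P_e)},\qquad G=\sum_{|\beta|<N}\rho^{|\beta|}\kappa_\beta\prod_{e\in\beta}\xi_e .
\]
Given $z$, the dyads are independent. The conditional means of $\xi_e$, $\xi_e(A_e-\rho)$ and $A_e-\rho$ are $0$, $1$ and $\rho V_e$. For $|\alpha|<N$, it follows that
\begin{align*}
\E\Big[G\prod_{e\in\alpha}(A_e-\rho)\Big]&=\rho^{|\alpha|}\sum_{\beta\subseteq\alpha}\kappa_\beta\,\E\prod_{e\in\alpha\setminus\beta}V_e\\
&=\rho^{|\alpha|}\,\E\Big[V_{z_1z_2}\prod_{e\in\alpha}V_e\Big]=\E\Big[V_{z_1z_2}\prod_{e\in\alpha}(A_e-\rho)\Big],
\end{align*}
where the second equality is the moment--cumulant recursion. These products span the polynomials of degree less than $N$ in the binary entries of $A$. So $\E[gV_{z_1z_2}]=\E[gG]$, and it suffices to show that $\E G^2\le n^{-3/5}$. The products of the $\xi_e$ are orthogonal and $P_e(1-P_e)\ge\rho/4$, so
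\begin{equation}\label{eq:G}
\E G^2\le\sum_{|\alpha|<N}(4\rho)^{|\alpha|}\kappa_\alpha^2 .
\end{equation}

\emph{Step 2: the size of a cumulant.} Let $\bar\alpha$ be the multigraph formed by $\alpha$ and an extra marked edge $\{1,2\}$. Then
\begin{equation}\label{eq:cum}
\kappa_\alpha=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\prod_{F\in\mathcal Q}\E\prod_{e\in F}V_e,
\end{equation}
where $\mathcal Q$ ranges over partitions of the edges of $\bar\alpha$. If $\bar\alpha$ is disconnected, then $\kappa_\alpha=0$ by independence. Since $V\pi=0$, a part $F$ with a vertex of degree one has expectation zero. We may therefore assume that $\bar\alpha$ is connected and has minimum degree at least two.

Let $m=|\alpha|\ge1$, let $v$ be the number of vertices of $\bar\alpha$, and let $k=m+1-v\ge0$. At most $2k$ vertices have degree three or more. Call these vertices, together with $1$ and $2$, branch vertices, and let $s\le2k+2$ be their number. The edges split into threads, which are paths, possibly closed, that meet the branch vertices exactly at their ends. Suppressing a vertex of degree two preserves the difference between the numbers of edges and vertices, so there are $s+k$ threads. One is the marked edge, and the number of others is $q=s+k-1\le3k+1$.

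A partition that splits a thread leaves a vertex of degree one in some part, and contributes zero to \eqref{eq:cum}. For any other partition, integrate out the labels of the interior vertices. A thread of length $l$, with end labels $a$ and $b$, becomes the factor $[V(D_\pi V)^{l-1}]_{ab}$. This is at most $\mu^{l-2}$ in absolute value. For $l\ge2$ this follows from \eqref{eq:V}, since the rows of $V$ have norm at most one in $L^2(\pi)$. For $l=1$ it is trivial. Bounding the marked edge by one, each product in \eqref{eq:cum} is at most $\mu^{m-2q}$ in absolute value.

The sum of $(|\mathcal Q|-1)!$ over partitions of $q+1$ threads is at most the number of ordered partitions, and hence at most $(q+1)^{q+1}$. As $q+1\le m+1\le N$,
\begin{equation}\label{eq:kappa}
|\kappa_\alpha|\le N^{3k+2}\mu^{m-6k-2}.
\end{equation}

\emph{Step 3: counting.} Given $m$ and $k$, the set $\alpha$ is specified by $s$, by the two ends and the length of each unmarked thread, and by the indices in $[n]$ of the $v-2$ vertices other than $1$ and $2$. There are at most $N\cdot N^{3(3k+1)}\cdot n^{m-1-k}$ choices. Since $4d\mu^2=1/16$, \eqref{eq:G} and \eqref{eq:kappa} give
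\[
\E G^2\le\frac{N^8(64d)^2}{n}\sum_{m\ge1}16^{-m}\sum_{k\ge0}\Big(\frac{N^{15}(64d)^6}{n}\Big)^k .
\]
The ratio in the last series is $O(n^{1/8+6/7-1})=o(1)$. The leading factor is $O(n^{1/15+2/7-1})=o(n^{-3/5})$.
\end{proof}

\section{Proof of Theorem \ref{th:choi}}

\subsection{Intermediate Results}

Let $W=A-P$, so that $\E\|W\|_1\le2cnd$. For any finite family $\cN$ of matrices with entries in $[-1,1]$,
\begin{equation}\label{eq:max}
\E\max_{G\in\cN}|\ip{W,G}|\le C\sqrt{nd\log(2|\cN|)}.
\end{equation}
When $\log(2|\cN|)\le nd$, this follows from Bernstein's inequality and a union bound. Otherwise it follows from the bound on $\E\|W\|_1$.

We use two facts about $\gamma_2$. Grothendieck's inequality states that $|\ip{W,G}|\le2\gamma_2(G)\max_{x,y\in\{\pm1\}^n}x^TWy$. Also, $\gamma_2(M)$ is the maximum of $\|\operatorname{diag}(u)M\operatorname{diag}(v)\|_*$ over unit vectors $u,v$ \cite{lss}.

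\begin{lemma}\label{le:gamma}
For symmetric $M$, let $\gamma(M)=\max_\pi\|M\|_{*,\pi}$, and let
\[
\Gamma'=\min_M\ \|B-M\|_\infty+\gamma(M)/\sqrt d .
\]
Then $\gamma\le\gamma_2\le2\gamma$ and $\Gamma\le\Gamma'\le3\Gamma$. Moreover,
\[
\Gamma'=\max\big\{\ip{\Delta,B}:\ \Delta=\Delta^T,\ \|\Delta\|_1\le1,\ \pm\sqrt d\,\Delta\preceq D_\pi\text{ for some }\pi\big\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:choi} and Lemma \ref{le:gamma}}

\begin{proof}[Proof of Theorem \ref{th:choi}]
For a $K\times K$ matrix $M$ and $X\in\mathcal X$, let $M(X)$ be the $n\times n$ matrix with entries $\ip{M,X^{(ij)}}$.

\emph{Upper bound.} Write $X^{(ij)}_{ab}=\ip{x_{ia},x_{jb}}$ and $M_{ab}=\ip{p_a,q_b}$. Then
\[
M(X)_{ij}=\Big\langle\sum_ap_a\otimes x_{ia},\ \sum_bq_b\otimes x_{jb}\Big\rangle .
\]
The first vector has squared norm $\sum_{a,a'}\ip{p_a,p_{a'}}X^{(ii)}_{aa'}\le\max_a\|p_a\|^2$, and similarly for the second. Thus $\gamma_2(M(X))\le\gamma_2(M)$. Also $\|B(X)-M(X)\|_\infty\le\|B-M\|_\infty$. Take $M$ attaining $\Gamma'$. Grothendieck's inequality and \eqref{eq:max} give
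\[
\E\sup_{X\in\mathcal X}|\ip{W,B(X)}|\le2cnd\,\|B-M\|_\infty+Cn\sqrt d\,\gamma_2(M)\le Cnd\,\Gamma .
\]
Let $\bar f$ be $f$ with $P$ in place of $A$, so that $f(X)-\bar f(X)=t\ip{W,B(X)}$. Let $X_z\in\mathcal X$ have blocks $e_{z_i}e_{z_j}^T$. Since $f(\hat X)\ge f(X_z)$, we obtain $\bar f(X_z)-\E\bar f(\hat X)\le Cnd\,t\Gamma$. The off-diagonal blocks contribute $nd\,[S_P(tB_z)-\E S_P(\tilde H)]$ to the left side. The diagonal blocks contribute at most $2ctd$ in absolute value. This proves the upper bound.

\emph{Lower bound.} Let $b_0=B_{a_0a_0}$ be the largest entry of $B$. Let $P_{ij}=p:=\psi'(tb_0)$ for $i\ne j$, and let $X_0\in\mathcal X$ encode the labeling with all nodes in class $a_0$. We construct a feasible point that fits the noise $W$, and then show that any point with as large an objective must be far from $X_0$.

Take $\Delta$ and $\pi$ attaining the maximum in Lemma \ref{le:gamma}, and put
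\[
\Delta_0=(I-\pi\one^T)\Delta(I-\one\pi^T),\qquad \Sigma=D_\pi-\pi\pi^T .
\]
Then $\Delta_0\one=0$ and $\pm\sqrt d\,\Delta_0\preceq\Sigma$. We have $\|\Delta\one\|_1=\max_{x\in\{\pm1\}^K}x^T\Delta\one\le d^{-1/2}$, so $\|\Delta_0-\Delta\|_1\le3/\sqrt d$. Hence $\|\Delta_0\|_1\le4$ and $\ip{\Delta_0,B}\ge\Gamma-3/\sqrt d$. With $|\Delta_0|$ the entrywise absolute value, define
\[
Y=\tfrac1{16}\big(|\Delta_0|+\operatorname{diag}(|\Delta_0|\one)\big)+\big(1-\tfrac18\|\Delta_0\|_1\big)\pi\pi^T .
\]
The entries of $Y$ sum to one, and $Y\ge\frac1{16}|\Delta_0|+\frac12\pi\pi^T$ entrywise. Its first term is diagonally dominant, so $Y\succeq0$.

Let $W'=A'-P$ on the event $\cG$ of Lemma \ref{le:trim}, and let $W'=0$ otherwise. With $\eta=\min\{1/16,1/(2C_0)\}$, set
\[
X=\one\one^T\otimes Y+\tfrac12I_n\otimes\Sigma+\eta\,W'\otimes\Delta_0 .
\]
Each block sums to one. The diagonal blocks $Y+\Sigma/2$ and the other blocks $Y+\eta W'_{ij}\Delta_0$ are nonnegative. Every eigenvalue $w$ of $W'$ has $|\eta w|\le\sqrt d/2$, so $\Sigma/2+\eta w\Delta_0\succeq0$. Thus $X\succeq0$ and $X\in\mathcal X$.

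By \eqref{eq:psi}, for $i\ne j$,
\[
tA_{ij}(B_{ab}-b_0)-\psi(tB_{ab})+\psi(tb_0)\ge tW_{ij}(B_{ab}-b_0)-2c\rho t^2 .
\]
For $i=j$ the left side is nonnegative. Summing against $X$ and using $\E W=0$,
\begin{equation}\label{eq:gain}
\E[f(X)-f(X_0)]\ge t\eta\,\ip{\Delta_0,B}\,\E\ip{W,W'}-2ct^2nd .
\end{equation}
On $\cG$, we have $\ip{W,W'}=(1-p)\one^TA'\one-p\one^TW\one$ and $\one^TA'\one\ge pn(n-1)-C_0n\sqrt d$. Also $\E|\one^TW\one|\le\sqrt{2cnd}$ and $\rho/c\le p\le1/2$. By Lemma \ref{le:trim}, $\E\ip{W,W'}\ge nd/(8c)$ once $d$ exceeds a constant. The hypothesis $1\ge\Gamma\ge C/\sqrt d$ ensures this.

On the other hand, $B_{ab}\le b_0$ and \eqref{eq:psi} give
\[
f(\hat X)-f(X_0)\le c\rho t\sum_{i,j}\big(b_0-B(\hat X)_{ij}\big).
\]
Since $f(\hat X)\ge f(X)$, comparison with \eqref{eq:gain} yields
\[
\zeta:=\frac1{n^2}\sum_{i\ne j}\E\big(b_0-B(\hat X)_{ij}\big)\ge\frac{\eta}{8c^2}\Big(\Gamma-\frac3{\sqrt d}\Big)-2t-\frac2n\ge\frac{\eta\Gamma}{16c^2},
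\]
provided that the constant in the hypotheses is large enough. The best labeling has zero divergence from $P$. So \eqref{eq:KL}, \eqref{eq:psi} and Jensen's inequality give
\[
\cE_t(\tilde H;P)\ge\frac1{4cn^2}\sum_{i\ne j}\E(tb_0-\tilde H_{ij})^2\ge\frac{t^2\zeta^2}{4c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:gamma}]
Taking $u=v=\sqrt\pi$ in the formula of \cite{lss} gives $\gamma\le\gamma_2$. Given $u$ and $v$, take $\pi_a=(u_a^2+v_a^2)/2$. Then $|u_a|,|v_a|\le\sqrt{2\pi_a}$, which gives $\gamma_2\le2\gamma$.

The inequality $\Gamma\le\Gamma'$ is immediate. If $M$ attains $\Gamma$, then $\gamma(M)/\sqrt d\le\Gamma$. Taking $\pi$ uniform on $\{a,b\}$ shows that $|B_{ab}-M_{ab}|\le2\Gamma$. Thus $\Gamma'\le3\Gamma$.

Finally, $\gamma$ is the support function of the set of matrices $D_\pi^{1/2}OD_\pi^{1/2}$, with $\pi$ a distribution and $O$ a symmetric contraction. This set equals $\{\Delta:\pm\Delta\preceq D_\pi\text{ for some }\pi\}$. It is compact and convex, so it is the dual ball of $\gamma$. The last claim follows by the duality used in Lemma \ref{le:dual}.
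\end{proof}

\section{Proof of Theorem \ref{th:stat} and Corollary \ref{cor:three}}

\subsection{Intermediate Results}

Mendelson and Vershynin \cite[Theorem 1]{mv} prove the following, for an absolute constant $C_1$. For any probability measure and any $\epsilon\in(0,1)$, a class of functions bounded by one can be covered by $(2/\epsilon)^{C_1\fat_{\epsilon/C_1}}$ balls of radius $\epsilon$ in $L^2$.

\begin{lemma}\label{le:cover}
For each $\pi$ and $\epsilon\in(0,1)$, there are a partition of $[K]$ into at most $N_\epsilon$ groups and a symmetric matrix $M$, constant on its blocks, with $\|M\|_\infty\le1$ and $\|B-M\|_{1,\pi}\le2\epsilon$. Consequently, $\Phi\le2\epsilon+\sqrt{N_\epsilon/d}$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:stat}, Corollary \ref{cor:three}, and Lemma \ref{le:cover}}

\begin{proof}[Proof of Theorem \ref{th:stat}]
(a) Let $\cN$ be a finite family of symmetric matrices with entries in $[-1,1]$, such that every $B_z$ is within $3\epsilon n^2$ of a member in $\|\cdot\|_1$. Maximize $Q_A(G)$ over $G\in\cN$ and return $G$, or maximize $S_A(tG)$ and return $tG$. By \eqref{eq:psi} and \eqref{eq:max}, the resulting $\cR$, respectively $\cE_t/t$, is at most
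\[
3c\epsilon+C\sqrt{\log(2|\cN|)/(nd)} .
\]
For the first bound, take $\cN=\{B_z\}$, which incurs no approximation error. For the second, take all symmetric matrices with entries in $\epsilon\mathbb Z\cap[-1,1]$ that are constant on the blocks of a partition of $[n]$ into at most $N_\epsilon$ groups. Lemma \ref{le:cover} with $\pi=\pi(z)$, followed by rounding, gives the required approximation. This family has $\log|\cN|\le n\log N_\epsilon+N_\epsilon^2\log(3/\epsilon)$.

(b) Let $v=\lceil\delta d\rceil$, and take classes $b_1,\dots,b_v$ shattered at scale $\epsilon$. Set aside $v$ groups of $w=\lfloor n/(2v)\rfloor$ nodes each. Give each of $\lfloor n/2\rfloor$ further nodes $i$ an independent uniform vector $\sigma_i\in\{\pm1\}^v$. For a constant $\eta\in(0,1/2]$, let $P_{ij}=P_{ji}=\rho(1+\eta\sigma_{il})$ when $j$ is in group $l$. All other dyads have probability $\rho$.

Label group $l$ by $b_l$, node $i$ by $a(\sigma_i)$, and any remaining nodes arbitrarily. Since $\E[\sigma_{il}B_{a(\sigma_i)b_l}]\ge\epsilon$, we have $\E Q_P(B_z)\ge\eta\epsilon/4$ for large $n$. At $t=\eta\epsilon/(4c)$, \eqref{eq:SQ} gives $\E S_P(tB_z)\ge\eta^2\epsilon^2/(32c)$.

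Let $\bar P=\E[P\mid A]$ and $\bar\sigma=\E[\sigma_{il}\mid A]$. For any estimator, \eqref{eq:KL} and the bound $KL(x,y)\le(x-y)^2/(y(1-y))$ give
\[
\E S_P(\hat H)=\E S_{\bar P}(\hat H)\le\frac1{nd}\sum_{i\ne j}\E\,KL(\bar P_{ij},\rho)\le2\eta^2\,\E|\bar\sigma| .
\]
Here $\E|\bar\sigma|$ is the total variation distance between the $w$-fold products of $\operatorname{Bernoulli}(\rho(1+\eta))$ and $\operatorname{Bernoulli}(\rho(1-\eta))$. By Pinsker's inequality it is at most $\sqrt{8w\rho\eta^2}\le2\eta/\sqrt\delta$. The average excess risk is thus at least $\eta^2\epsilon^2/(32c)-4\eta^3/\sqrt\delta$, which is positive for small $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
The sufficient conditions in parts 1 and 2 follow from Theorems \ref{th:upper} and \ref{th:choi}. If $\Phi\ge\epsilon$ along a subsequence, apply Theorem \ref{th:lower}(a) with $t=\epsilon/(20c)$. If $\Gamma\ge\epsilon$ along a subsequence, apply Theorem \ref{th:choi} with $t=\epsilon/C$.

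In part 3, necessity is Theorem \ref{th:stat}(b) along a subsequence. For sufficiency, $N_\epsilon=e^{o(d)}=n^{o(1)}$ for each fixed $\epsilon$. The bound in Theorem \ref{th:stat}(a) is then at most $C\epsilon+o(1)$, and we let $\epsilon\to0$ sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cover}]
Cover the rows of $B$ by $N_\epsilon$ balls of radius $\epsilon$ in $L^2(\pi)$, and group the classes by ball. Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ that averages within groups. Let $M$ be the kernel of $\Pi B\Pi$, set to zero on groups of zero mass.

Means minimize squared distance, so $B-\Pi B$ has norm at most $\epsilon$ in $L^2(\pi\otimes\pi)$. By symmetry and contraction, so does $\Pi(B-B\Pi)$. Hence $\|B-M\|_{1,\pi}\le2\epsilon$. Since $M$ has rank at most $N_\epsilon$ and entries in $[-1,1]$, we have $\|M\|_{*,\pi}\le\sqrt{N_\epsilon}$.
\end{proof}

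\end{document}
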